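# Large Fixed-Size Batches Are Nearly as Private as Independent Sampling for Almost Every Record

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the adaptively composed Gaussian mechanism when its batches are dependent but its privacy is computed as if records were sampled independently. Lebeda, Regehr, Kamath and Steinke showed that, under the add/remove relation, fixed-size batches need twice the noise of Poisson batches. Their worst-case dataset exposes one record. We ask how many records of a single dataset can be exposed at once.

We prove three bounds that hold for every dataset, dimension and adaptive choice of queries. First, consider $E$ epochs of sampling without replacement from $n$ records at rate at most $1/4$. In every run, all but $O(E\log n/\eta)$ records stay within $\eta$ of the Poisson Rényi bound for removal. The constant depends only on the noise level and the integer Rényi order. Second, at any fixed noise level, $T$ steps at rate $\gamma$ can be simulated from independent sampling with KL error $\gamma^2T\,s^{-1+o(1)}$, averaged over records. Here $s$ is the smaller of the batch size and the number of unused records per batch. This transfers the whole privacy curve, covers shuffling with dropped records, and has the best possible exponent in general. Third, for a fixed number of steps, any sampler with total correlation $o(n)$ asymptotically reveals no more about a typical record's participation than independent sampling does. These are guarantees for most records. They do not restore worst-case differential privacy.

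## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD, [ACG+16]) depends on amplification by subsampling. Each step adds Gaussian noise to a sum of clipped gradients over a random batch. An accountant then turns the noise level $\sigma$, the sampling rate $\gamma$ and the number of steps $T$ into privacy parameters.

The standard accountants assume that records participate independently of one another. Implementations have mostly used batches of a fixed size, and many have reported the independent-sampling guarantee anyway [PHK+23].

This mismatch is now known to matter. Lebeda, Regehr, Kamath and Steinke [LRKS24] proved that sampling without replacement at noise $\sigma$ has the worst-case privacy of Poisson sampling at noise $\sigma/2$. In their example, a reported $\varepsilon\approx1$ becomes $\varepsilon>10$. Chua et al. [CGK+24] found a similar gap for shuffling.

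Both lower bounds use a dataset in which one record points one way and all the others point the opposite way. For a model already trained with the wrong accountant, this leaves a basic question open: is the reported guarantee wrong for everybody, or only for a few? One cannot simply argue that each record hides among similar ones. The dimension may exceed the number of records, no two gradients need be close, and the gradients depend on earlier outputs.

Our aim is to answer this question without changing the algorithm and without assumptions on the data. Our contributions are as follows.

- In Section 4, we consider sampling without replacement with $\gamma\le1/4$. In each step, all but $k$ records satisfy the Poisson Rényi bound for removal with $\sigma^{-2}$ increased by $O(1/(\gamma k))$, once $k$ exceeds a constant times $1/\gamma$. Over any run, the excess Rényi loss *summed over all $n$ records* is $O(\gamma T\log n)$. The constants depend only on $\sigma$ and the integer order.
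- In Section 5, we treat the whole privacy curve, in both directions, for sampling without replacement and for shuffling with dropped records. Fix $\sigma$ and keep $\gamma^2T$ bounded. As the batch size and the number of unused records per batch grow, the independent-sampling curve becomes valid, up to vanishing error, for all but a vanishing fraction of the records.
- In Section 6, we give examples showing that the limiting curve is exact and that these rates are nearly optimal. They also show that the requirement on unused records is necessary.
- In Section 7, we allow an arbitrary sampling scheme. For fixed $T$, total correlation $o(n)$ is enough for a typical record's participation to be asymptotically as well hidden as under independent sampling.

## 2 Preliminaries

All logarithms are natural. We write $H_a(P\|Q)=\sup_S\,(P(S)-aQ(S))$ for the hockey-stick divergence, $D_\alpha$ for the Rényi divergence, and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathrm{Hel}^2\le\mathrm{KL}\le\chi^2$. Throughout, $\mu=1/\sigma$.

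**Definition 1 (Batched Gaussian Mechanism).** Let $D$ be a dataset with records indexed by $[n]$. At step $t\le T$, the earlier outputs $Y_{<t}$ determine a query, which maps each record into the Euclidean unit ball of $\mathbb R^d$. Let $x_{t,j}$ be its value on record $j$. Given a batch $B_t$, the mechanism releases
$$Y_t=\sum_{j\in B_t}x_{t,j}+Z_t,\qquad Z_t\sim\mathcal N(0,\sigma^2I).$$
The noise vectors are independent of each other and of the batches. The *pattern* $\xi_j\in\{0,1\}^T$ of record $j$ indicates which batches contain it.

**Definition 2 (Fixed-Size Sampler).** The sampler runs $R$ independent rounds. Each round shuffles the dataset, uses the first $m$ batches of size $b$, and leaves $r=n-mb\ge1$ records unused. We put $T=Rm$ and $\gamma=b/n$.

The case $m=1$ is sampling without replacement. The case $r<b$ is shuffling with the incomplete last batch dropped. The parameters $m,b,R$ are public and do not change when a record is removed.

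**Definition 3 (Privacy Curve of a Record).** Let $P$ be the law of $Y=(Y_1,\dots,Y_T)$ on $D$, and let $Q_i$ be its law on $D$ with record $i$ removed. For $\varepsilon\ge0$, put
$$\delta_i(\varepsilon)=\max\{H_{e^\varepsilon}(P\|Q_i),\,H_{e^\varepsilon}(Q_i\|P)\}.$$

The adversary in this definition knows every other record and sees every output.

**Definition 4 (Independent Pair).** Let $\xi$ be distributed as the pattern of one record, and let $G$ be an independent standard Gaussian in $\mathbb R^T$. Let $P^*$ be the law of $\xi+\sigma G$, and let $Q^*$ be the law of $\sigma G$. Put
$$\delta^*(\varepsilon)=\max\{H_{e^\varepsilon}(P^*\|Q^*),\,H_{e^\varepsilon}(Q^*\|P^*)\}.$$

For $m=1$, the curve $\delta^*$ is what a tight Poisson accountant computes. For $m>1$, it is the curve of balls-and-bins sampling in which a record skips each round with probability $r/n$. By post-processing, it is at most the usual balls-and-bins curve.

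For an integer $\alpha\ge2$, the Poisson Rényi accountant [MTZ19] charges each step
$$\rho^*(\sigma)=\frac1{\alpha-1}\ln\sum_{p=0}^\alpha\binom\alpha p\gamma^p(1-\gamma)^{\alpha-p}e^{p(p-1)/(2\sigma^2)}.\tag{1}$$

We use one standard observation repeatedly. Let $\|x\|\le1$. Multiplying the scalar $\xi_t+\sigma G_t$ by $x$ and adding independent $\mathcal N(0,\sigma^2(I-xx^\top))$ noise produces a sample of $\xi_tx+Z_t$, without knowledge of $\xi_t$. We call this *lifting*.

## 3 Related Work

Worst-case guarantees for fixed-size batches appear in [ZDW22, LRKS24, BEBP24]. Balls-and-bins sampling, also called random allocation, is analyzed in [CGH+25, FS25]. Feldman, McMillan and Talwar [FMT26] use dummy contributions to handle observable counts and truncated batches. We leave the mechanism as it is and weaken the quantifier over records instead.

Annamalai et al. [ABHD24] audit shuffled DP-SGD. They report that the gaps are often visible only for small batches and strong threat models. Our results point in the same direction, although their audits use the zero-out relation, which we do not treat.

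Definition 3 is per-instance privacy in the sense of Wang [Wan19]. Thudi et al. [TJM+24] give per-instance bounds for DP-SGD and evaluate them on benchmark data. Accounting along a realized run follows [FZ21, YKK+23]. To our knowledge, these works do not limit the number of exposed records uniformly over datasets.

Sections 5 and 7 use the chain-rule argument known as pinning or correlation rounding [Mon08, RT12]. We also use two published inequalities.

**Theorem 5 (Theorem 1 of [Che23]).** Let $G$ be a standard Gaussian vector and let $F$ be convex, with $\mathbb Ee^{tF(G)}<\infty$ for all $t>0$. Then $\Lambda(t)=t^{-1}\ln\mathbb Ee^{tF(G)}$, with $\Lambda(0)=\mathbb EF(G)$, is convex on $\mathbb R$.

**Theorem 6 ([Rio09]).** If $(\Delta_t)$ is a martingale difference sequence and $p\ge2$, then $\|\sum_t\Delta_t\|_p^2\le(p-1)\sum_t\|\Delta_t\|_p^2$.

## 4 Few Exceptional Records under Sampling without Replacement

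In this section $m=1$. We begin with a single step.

**Theorem 7.** Let $T=1$ and $\gamma\le1/4$. Let $\alpha\ge2$ and $k\ge2\alpha/\gamma+32\alpha^2/\sigma^2$ be integers, and define $\sigma_k$ by
$$\frac1{\sigma_k^2}=\frac1{\sigma^2}+\frac{3/\gamma+8\alpha^2e^{12/\sigma^2}}{k}.$$
For every dataset and query, all but at most $k$ records satisfy $D_\alpha(P\|Q_i)\le\rho^*(\sigma_k)$.

At a given sampling rate, neither $k$ nor $\sigma_k$ depends on $n$ or $d$. The number of records that pay the factor of two therefore stays bounded as the dataset grows.

For $T$ steps, let $\rho_{t,i}(y_{<t})$ be the one-step divergence $D_\alpha(P\|Q_i)$ of the query chosen after the outputs $y_{<t}$. The *realized loss* of record $i$ is $\rho_i(y)=\sum_t\rho_{t,i}(y_{<t})$. For non-adaptive queries, it equals $D_\alpha(P\|Q_i)$ for the whole run.

**Corollary 8.** Let $\gamma,\alpha,k$ be as in Theorem 7. For every dataset, every adaptive choice of queries and every transcript $y$:

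1. At most $kT$ records have $\rho_i(y)>T\rho^*(\sigma_k)$.
2. $\sum_i(\rho_i(y)-T\rho^*(\sigma))_+\le C\gamma T\ln n$, where $C$ depends only on $\alpha$ and $\sigma$. Hence at most $C\gamma T\ln n/\eta$ records exceed the Poisson bound by $\eta$ or more.

Moreover, fix $\rho\ge0$ and $\delta\in(0,1)$, and put $\varepsilon=\rho+\ln(1/\delta)/(\alpha-1)$. Then for every record $i$ and event $S$,
$$P(S\cap\{\rho_i\le\rho\})\le e^\varepsilon Q_i(S)+\delta.$$

The factor of two arises because record $i$ pushes another record out of the batch. In the analysis, we may pretend that the displaced record came from any chosen set of $k$ records, at a cost of about $1/(\gamma k)$. Among any $k+1$ records, some record is essentially as hard to tell from the mixture of the others as a unit vector is from zero. So there cannot be $k+1$ exceptional records.

To make this precise, drop the index $t$. Let $\phi_j$ be the density of $\mathcal N(x_j,\sigma^2I)$, let $\phi_S$ be the average of $\phi_j$ over $j\in S$, and put $g_i(S)=\mathrm{KL}(\phi_i\|\phi_S)$. With $K=e^{4\mu^2}$, all nonempty sets $S,S'$ satisfy
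$$\int\frac{\phi_i\phi_j}{\phi_S}\le K,\qquad\int\frac{\phi_i\phi_j^2}{\phi_S\,\phi_{S'}}\le K^3.\tag{2}$$
Indeed, by convexity and the AM–GM inequality it suffices to take $S=S'=\{l\}$. The logarithms of the two integrals are then $\mu^2\langle x_i-x_l,x_j-x_l\rangle$ and $\mu^2(2\langle x_i-x_l,x_j-x_l\rangle+\|x_j-x_l\|^2)$.

**Lemma 9.** For $p>1$, we have $D_p(\phi_i\|\phi_S)\le p\,g_i(S)$.

*Proof.* The function $F(z)=\ln(\phi_S/\phi_i)(x_i+\sigma z)$ is the logarithm of a sum of exponentials of affine functions, so it is convex and Lipschitz. In Theorem 5 we have $\Lambda(1)=0$, $\Lambda(0)=-g_i(S)$ and $\Lambda(1-p)=-D_p(\phi_i\|\phi_S)$. Convexity gives $\Lambda(0)\le\frac1p\Lambda(1-p)+\frac{p-1}p\Lambda(1)$. ∎

**Lemma 10.** Let $|A|=k$, and obtain $A'$ by deleting $u<k/2$ uniformly random elements. For $\lambda>0$,
$$\mathbb E\,e^{\lambda g_i(A')}\le\exp\Big(\lambda g_i(A)+\frac{\lambda K^3+\lambda^2K^2/4}{k}\Big).$$

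*Proof.* Delete the elements one at a time. Let $S$ be the current set, let $v=|S|\ge2$, and put $\pi_j=\phi_j/(v\phi_S)$. Then
$$g_i(S\setminus j)-g_i(S)=\ln(1-1/v)+a_j,\qquad a_j=-\int\phi_i\ln(1-\pi_j).$$
We have
$$-\ln(1-\pi_j)\le\frac{\pi_j}{1-\pi_j}=\frac{\phi_j}{(v-1)\phi_{S\setminus j}}=\pi_j+\frac{\phi_j^2}{v(v-1)\phi_S\,\phi_{S\setminus j}}.$$
By (2), $0\le a_j\le K/(v-1)$ and $\sum_{j\in S}a_j\le1+K^3/(v-1)$. For uniform $j\in S$, the increment of $g_i$ thus has mean at most $K^3/(v(v-1))$ and range at most $K/(v-1)$. By Hoeffding's lemma, its moment generating function at $\lambda$ is at most
$$\exp\Big(\frac{\lambda K^3+\lambda^2K^2/4}{v(v-1)}\Big).$$
Finally, $\sum_{v=k-u+1}^k\frac1{v(v-1)}=\frac1{k-u}-\frac1k\le\frac1k$. ∎

*Proof of Theorem 7.* It suffices to find a record satisfying the bound in every set $A_0$ of $k+1$ records. The mixture $\phi_{A_0}$ minimizes the average of $\mathrm{KL}(\phi_i\|\cdot)$ over $i\in A_0$. Comparing it with $\mathcal N(0,\sigma^2I)$ shows that some $i\in A_0$ has $g_i(A_0)\le\mu^2/2$. Put $A=A_0\setminus\{i\}$. By Jensen's inequality and (2),
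$$g_i(A)\le g_i(A_0)+\ln\int\frac{\phi_i\,\phi_{A_0}}{\phi_A}\le\frac{\mu^2}2+\frac Kk.\tag{3}$$

Write $P=(1-\gamma)Q_i+\gamma P^+$, where $P^+$ conditions on $i$ being in the batch, and let $\ell=dP^+/dQ_i$. Fix an integer $2\le p\le\alpha$ and put $\lambda=p(p-1)$. By (1) and the binomial theorem, it is enough to prove
$$\mathbb E_{Q_i}\ell^p\le e^{\lambda/(2\sigma_k^2)}.\tag{4}$$

Let $C$ be a uniform $(b-1)$-subset of $[n]\setminus\{i\}$. A superscript $C$ denotes translation by $\sum_{j\in C}x_j$, so that $P^+=\mathbb E_C\,\phi_i^C$. Put $u=|C\cap A|$, and call $C$ *good* if $u<k/2$. Split $\ell=\ell_{\rm good}+\ell_{\rm bad}$ accordingly.

We use two facts. The map $(x,y)\mapsto x^py^{1-p}$ is jointly convex, homogeneous of degree one and decreasing in $y$. Also, at positive arguments the moment generating function of $u$ is at most that of $\mathrm{Bin}(k,\gamma)$ [Hoe63].

**The bad part.** We have $Q_i=\mathbb E_C\,\phi^C_{[n]\setminus(C\cup\{i\})}$ and $\int\phi_i^p\phi_j^{1-p}\le K^{\lambda/2}$. Since $\gamma\le1/4$, the set $C$ is bad with probability at most $e^{-k/8}$. Hence, with norms taken under $Q_i$,
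$$\|\ell_{\rm bad}\|_p\le e^{-k/(8p)}K^{(p-1)/2}\le e^{-k/(16p)}\le6p/k,\tag{5}$$
where we used $k\ge8p^2\ln K$.

**The good part.** For each batch $B$ that meets $A$, divide its probability under $Q_i$ equally among the pairs $(B\setminus j,\,j)$ with $j\in B\cap A$. A pair $(C,j)$ with $j\in A\setminus C$ receives mass $1/\big((u+1)\binom{n-1}b\big)$. Therefore
$$Q_i\ge\mathbb E_C\big[\mathbf 1_{\rm good}\,V^{-1}\phi^C_{A\setminus C}\big],\qquad V=\frac{u+1}{k-u}\cdot\frac{1-\gamma}\gamma.$$
By joint convexity and Lemma 9,
$$\|\ell_{\rm good}\|_p^p\le\mathbb E_C\big[\mathbf 1_{\rm good}\,V^{p-1}e^{\lambda g_i(A\setminus C)}\big].\tag{6}$$

For good $C$, the number $z=(u+1)/(k+1)$ is at most $1/2$. The function $\ln\frac z{1-z}$ is concave on $(0,1/2]$, so $\ln V\le(z-\gamma)/(\gamma(1-\gamma))$. Put $\theta=(p-1)/(\gamma(1-\gamma)(k+1))$. Then $\theta\le1$, so $e^\theta-1-\theta\le0.72\,\theta^2$, and
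$$\mathbb E\big[\mathbf 1_{\rm good}V^{p-1}\big]\le e^{\theta(1-\gamma)}\,\mathbb E\,e^{\theta(u-\gamma k)}\le e^{\theta(1-\gamma)+0.72\,\gamma k\theta^2}\le e^{3\lambda/(2\gamma k)}.$$
Now condition on $u$ in (6), and apply Lemma 10 and (3). This gives $\|\ell_{\rm good}\|_p\le\Gamma$, where
$$\Gamma^p=\exp\Big(\frac\lambda2\Big[\mu^2+\frac{3/\gamma+2K+2K^3+\lambda K^2/2}k\Big]\Big).$$

Since $\Gamma\ge1$, Minkowski's inequality and (5) give $\|\ell\|_p^p\le\Gamma^pe^{6p^2/k}\le\Gamma^pe^{12\lambda/k}$. As $2K+2K^3+\lambda K^2/2+24\le8\alpha^2K^3$, this proves (4). ∎

*Proof of Corollary 8.* Part 1 follows by taking the union of the exceptional sets of the $T$ steps.

For part 2, implied constants may depend on $\alpha$ and $\sigma$. Only the terms with $p\ge2$ in (1) involve $\sigma$. So, as a function of $\sigma^{-2}$ on a bounded interval, $\rho^*$ is $O(\gamma^2)$ and has Lipschitz constant $O(\gamma^2)$. Applying the estimate for the bad part to all $C$ shows that every record has $\rho_{t,i}\le\rho^*(\sigma/2)=O(\gamma^2)$.

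Choose $k_1=O(1/\gamma)$ such that Theorem 7 applies and $\sigma_{k_1}^{-2}\le\sigma^{-2}+1$. At each step, the $k_1$ largest excesses $(\rho_{t,i}-\rho^*(\sigma))_+$ sum to $O(\gamma)$. For $k\ge k_1$, the $(k+1)$-th largest is at most $\rho^*(\sigma_k)-\rho^*(\sigma)=O(\gamma/k)$. Summing over $k$ and $t$ proves part 2.

For the last claim, let $L=dP/dQ_i$. Integrating one step at a time gives $\mathbb E_{Q_i}[L^\alpha e^{-(\alpha-1)\rho_i}]=1$. Hence $P(L>e^\varepsilon,\ \rho_i\le\rho)\le e^{(\alpha-1)(\rho-\varepsilon)}=\delta$. ∎

## 5 The Full Privacy Curve for Fixed-Size and Shuffled Batches

Tight accountants work with the whole privacy curve, and the add and remove directions must both be checked [LRKS24]. We now handle both, for every $m$.

**Theorem 11.** Consider the fixed-size sampler, and let $s=\min\{b,\lceil r/m\rceil\}$. For every dataset and every adaptive choice of queries, there are randomized maps $\mathrm{Proc}_i$ with $\mathrm{Proc}_iQ^*=Q_i$ such that the errors $\kappa_i=\mathrm{KL}(P\,\|\,\mathrm{Proc}_iP^*)$ satisfy
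$$\frac1n\sum_{i=1}^n\kappa_i\le41\,\gamma^2T\,\frac{\ln(s+1)}s\,\exp\Big(\frac{6\sqrt{\ln(2s)}}\sigma+\frac{17}{\sigma^2}\Big).\tag{7}$$
For every $i$, every $\varepsilon\ge0$ and every $\eta>0$,
$$\delta_i(\varepsilon)\le\delta^*(\varepsilon)+e^\varepsilon\sqrt{\kappa_i/2},\qquad\delta_i(\varepsilon+\eta)\le e^\eta\delta^*(\varepsilon)+e^{\varepsilon+\eta}\kappa_i/\eta.\tag{8}$$

For fixed $\sigma$, the right side of (7) is $\gamma^2T\,s^{-1+o(1)}$. The factor $\gamma^2T$ is the scale of the privacy loss under independent sampling. The error therefore vanishes relative to that loss as $s\to\infty$, uniformly in the length of the run.

The idea is to build a batch by tossing independent coins for some records and then filling it from a reserve list. The filling reveals only the number of heads. That number has logarithmic entropy, so it says little about most of the coins. The next lemma quantifies this.

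Given vectors $u_1,\dots,u_N$ in the unit ball and independent fair bits $\beta_1,\dots,\beta_N$, put
$$W=\sum_j\beta_ju_j+\mathcal N(0,\sigma^2I),\qquad c=\sum_j\beta_j.$$
Let $f_0$ and $f_1$ be the densities of $(W,c)$ given $\beta_1=0$ and $\beta_1=1$. Define
$$\mathrm{err}(u_1,\dots,u_N)=\mathrm{Hel}^2\big(f_1(w)f_1(c\mid w),\ f_1(w)f_0(c\mid w)\big).$$
This is the error made by guessing the count as though the first bit were zero.

**Lemma 12.** Let $\iota=\ln(s+1)/s$. For all $u_1,\dots,u_s$ in the unit ball and all $q\ge2$,
$$\frac1s\sum_{h=1}^s\mathrm{err}(u_h,\dots,u_s)\le4e^{q\mu^2/2}\,\iota^{1-1/q}.$$

*Proof.* Let $(W_h,c_h)$ be formed from the indices $h,\dots,s$, and put $I_h=I(\beta_h;c_h\mid W_h)$. Known bits can be subtracted from both $W_1$ and $c_1$. The chain rule therefore gives
$$\sum_hI_h=\sum_hI(\beta_h;c_1\mid W_1,\beta_{<h})=I(\beta_1,\dots,\beta_s;c_1\mid W_1)\le\ln(s+1).\tag{9}$$

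Fix $h$, and let $f_0,f_1$ refer to $(u_h,\dots,u_s)$. Put $a(w)=f_1(w)/f_0(w)$ and $J(w)=\mathrm{Hel}^2(f_1(\cdot\mid w),f_0(\cdot\mid w))\le2$. Then $\mathrm{err}=\mathbb E_{f_1}J$.

Given $W_h=w$, the bit $\beta_h$ equals one with probability $\pi=a/(1+a)$. We use $\mathrm{KL}\ge\mathrm{Hel}^2$ together with the inequality $\pi\|x-z\|^2+(1-\pi)\|y-z\|^2\ge\pi(1-\pi)\|x-y\|^2$. This yields
$$I_h\ge\int\frac{f_0(w)+f_1(w)}2\,\pi(1-\pi)J\,dw=\frac12\,\mathbb E_{f_1}\frac J{1+a}.$$
The marginals $f_1(w)$ and $f_0(w)$ are a post-processing of two Gaussians whose means are at distance at most one. Hence $\|a\|_{L^{q-1}(f_1)}\le e^{q\mu^2/2}$. By Hölder's inequality,
$$\mathbb E_{f_1}J\le(2I_h)^{1-1/q}\big(\mathbb E_{f_1}J(1+a)^{q-1}\big)^{1/q}\le4e^{q\mu^2/2}I_h^{1-1/q}.$$
Average over $h$, using concavity and (9). ∎

*Proof of Theorem 11.* Fix a record $i$. We first describe one round, given the outputs of the earlier rounds.

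**Generating the batches.** Draw $N$ uniformly from $[s]$. Order $[n]\setminus\{i\}$ uniformly at random and cut off $m$ blocks of length $b+N-1$. They fit because $m(s-1)\le r-1$. Divide each block into $b-N$ *fixed* records, $N-1$ *free* records and an ordered list of $N$ *reserve* records. Let $\Omega$ denote these choices, and draw the pattern $\xi$ of record $i$ independently of $\Omega$.

Batch $t$ receives the fixed records of block $t$, each of its free records independently with probability $1/2$, and record $i$ if $\xi_t=1$. Let $c\le N$ be the number of chosen free records plus $\xi_t$. The batch is completed with the first $N-c$ reserve records.

The batches are disjoint and have size $b$, and the construction is symmetric in the records other than $i$. It therefore generates a round of $P$. With $\xi=0$, it generates a round of $Q_i$. Given $\Omega$, $\xi$ and $Y_{<t}$, the law of $Y_t$ depends on $\xi$ only through $\xi_t$. Call this law $F_t^{\xi_t}$.

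**The simulator.** The map $\mathrm{Proc}_i$ draws a fresh $\Omega$ in each round. At step $t$, it lifts its input to $\xi_tx_{t,i}+Z_t$. It adds each free vector independently with probability $1/2$ and obtains a vector $W$. It then draws $c$ from $f_0(\cdot\mid W)$, computed for the list consisting of $x_{t,i}$ and the free vectors. It outputs the sum of $W$, the fixed vectors and the first $N-c$ reserve vectors.

If $\xi_t=0$, the output has law $F_t^0$. Thus $\mathrm{Proc}_iQ^*=Q_i$. If $\xi_t=1$, call its law $\tilde F_t^1$. The output is a function of $(W,c)$, so $\mathrm{Hel}^2(F_t^1,\tilde F_t^1)$ is at most the value of $\mathrm{err}$ on that list.

Put $\ell_t=dF_t^1/dF_t^0$ and $\tilde\ell_t=d\tilde F_t^1/dF_t^0$. Given $\Omega$, the real and simulated rounds have the following densities with respect to the round with $\xi=0$:
$$L=1-m\gamma+\gamma\sum_t\ell_t,\qquad\tilde L=1-m\gamma+\gamma\sum_t\tilde\ell_t.$$

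**Averaging over records.** From now on, expectations and norms are over a uniform $i$, over $\Omega$, and over the round with $\xi=0$.

Condition on $B_{<t}$ and $Y_{<t}$, which fixes the vectors of step $t$. For each value of $N$ and of the coins, the batches $B_{<t}$ occupy fixed positions of a uniform permutation of $[n]$. These positions avoid both $i$ and block $t$. So $N$ is still uniform, and $i$ followed by the free records of block $t$ is a uniform $N$-tuple of distinct records outside $B_{<t}$. Such a tuple can be drawn as the last $N$ entries of a uniform $s$-tuple.

Fix $q\ge3$, and put $X_t=(\ell_t^{1/2}-\tilde\ell_t^{1/2})^2$. Lemma 12 gives
$$\mathbb EX_t\le4e^{q\mu^2/2}\iota^{1-1/q}.\tag{10}$$

We also need moment bounds. Given the coins, $F_t^1$ and $F_t^0$ are Gaussians whose means are at distance at most two. The pair $(\tilde F_t^1,F_t^0)$ is a post-processing of Gaussians at distance one. With $M_t=\max\{\ell_t,\tilde\ell_t\}$, data processing gives
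$$\mathbb EM_t^{q+2}\le2e^{2(q+1)(q+2)\mu^2},\qquad\mathbb E\,\tilde\ell_t^{-q}\le e^{q(q+1)\mu^2/2}.\tag{11}$$
As $\tilde L$ is a convex combination of $1$ and the $\tilde\ell_t$, it follows that $\|1/\tilde L\|_q\le e^{(q+1)\mu^2/2}$.

**Summing the errors.** The variables $\Delta_t=\ell_t-\tilde\ell_t$ are martingale differences for the filtration generated by $(i,\Omega,Y_{\le t})$. Since $X_t\le M_t$, we have $\Delta_t^2\le4X_tM_t\le4X_t^{1-2/q}M_t^{1+2/q}$. Let $p=q/(q-1)$. By Hölder's inequality,
$$\|\Delta_t\|_{2p}^2\le4\,(\mathbb EX_t)^{1-2/q}\,(\mathbb EM_t^{q+2})^{1/q}.$$
By convexity and $\mathrm{KL}\le\chi^2$, the average KL error of the round is at most $\mathbb E[(L-\tilde L)^2/\tilde L]$. Apply Hölder's inequality, then Theorem 6 with $2p-1\le2$, then (10) and (11):
$$\mathbb E\frac{(L-\tilde L)^2}{\tilde L}\le2\gamma^2\,\|1/\tilde L\|_q\sum_{t=1}^m\|\Delta_t\|_{2p}^2\le41\,\gamma^2m\,\iota^{1-3/q}e^{(3q+8)\mu^2}.$$

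This bound holds for every history of earlier rounds. In the chain rule for $\kappa_i$, that history is drawn from $P$, which does not depend on $i$. We may therefore add the $R$ averaged bounds. Taking $q=3+\sigma\sqrt{\ln(1/\iota)}$ and using $1<1/\iota\le2s$ proves (7).

**Privacy curves.** Put $\tilde P=\mathrm{Proc}_iP^*$. By post-processing, both hockey-stick divergences of order $e^\varepsilon$ between $\tilde P$ and $Q_i$ are at most $\delta^*(\varepsilon)$. Pinsker's inequality gives the first bound in (8).

For the second, note that $x\ln x-x+1$ is at least $\eta(x-e^\eta)_+$ and at least $\eta(e^{-\eta}-x)_+$. Substituting $x=dP/d\tilde P$ and integrating gives $H_{e^\eta}(P\|\tilde P)\le\kappa_i/\eta$ and $H_{e^\eta}(\tilde P\|P)\le e^\eta\kappa_i/\eta$. Thus every event $S$ satisfies
$$P(S)\le e^{\varepsilon+\eta}Q_i(S)+e^\eta\delta^*(\varepsilon)+\kappa_i/\eta,$$
$$Q_i(S)\le e^{\varepsilon+\eta}P(S)+\delta^*(\varepsilon)+e^{\varepsilon+\eta}\kappa_i/\eta.\qquad∎$$

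## 6 Datasets that Expose Many Records

We now show that little can be gained in Sections 4 and 5 beyond constants and subpolynomial factors. Each example repeats one query at every step.

**Proposition 13.** Consider the fixed-size sampler.

1. For all parameters, some dataset has $\delta_i(\varepsilon)\ge\delta^*(\varepsilon)$ for every $i$ and $\varepsilon$.
2. Let $\sigma=4$, $1\le\gamma^2T\le2$ and $n\ge20s$. In some one-dimensional dataset, $\lfloor n/(20s)\rfloor$ records have $\delta_i(0)\ge\delta^*(0)+1/20$.
3. Let $T=1$ and $k\le n$. In some dataset, $k$ records have
$$\chi^2(P\|Q_i)\ge\gamma^2\Big(e^{1/\sigma^2}-1+\frac{(1-k/n)^2}{\sigma^2+\gamma k}\Big).$$

Part 1 shows that $\delta^*$ is the exact limiting curve. By part 2 and Pinsker's inequality, any maps as in Theorem 11 have average error $\Omega(1/s)$ for those parameters. In particular, if $r\le m$, a constant fraction of the records can be exposed however large the batches are.

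For part 3, recall that the Poisson value of $\chi^2$ is $\gamma^2(e^{1/\sigma^2}-1)$. Fix $\sigma$ and let $\sigma^2/\gamma\le k\le n/2$. At order $\alpha=2$, the term of order $1/(\gamma k)$ in Theorem 7 is then necessary. Repeating the query shows that part 2 of Corollary 8 is tight at this order, up to the factor $\ln n$.

*Proof.* For part 1, let $x_j=e_j$ be orthonormal. The $i$-th coordinates of the outputs have law $P^*$ under $P$ and law $Q^*$ under $Q_i$.

For part 2, give $k=\lfloor n/(20s)\rfloor$ records the value $1$ and the others the value $-1$. Let $i$ be a positive record, and let $U$ count all participations of positive records. Then $\sum_tY_t=-Tb+2U+\mathcal N(0,16T)$. The means of this sum under $P$ and $Q_i$ differ by
$$2bT\Big(\frac kn-\frac{k-1}{n-1}\Big)\ge1.9\,\gamma T.$$
Under either law, $U$ is a sum of $R$ independent hypergeometric variables, and
$$\operatorname{Var}U\le T\cdot\frac kn\cdot\frac{br}n\le\frac{Tks}n\le\frac T{20}.$$

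Threshold the sum halfway between the two means, and put $\nu=\gamma\sqrt T\in[1,\sqrt2]$. The normal distribution function satisfies $|\Phi''|\le1/4$. A second-order Taylor expansion in $U-\mathbb EU$ therefore gives
$$\delta_i(0)\ge2\Phi(0.2375\,\nu)-1-\tfrac1{320}\ge0.182\,\nu,$$
where we used $2\Phi(x)-1\ge\sqrt{2/\pi}\,(x-x^3/6)$. On the other hand,
$$1+\chi^2(P^*\|Q^*)=\big(1+m\gamma^2(e^{1/16}-1)\big)^R\le e^{0.0645\,\nu^2}.$$
Hence $\delta^*(0)\le\frac12\sqrt{\chi^2(P^*\|Q^*)}\le0.132\,\nu$.

For part 3, take orthonormal vectors $e_0,\dots,e_k$. Put $x_j=e_j$ for $j\le k$ and $x_j=e_0$ otherwise, and fix $i\le k$. Consider the two statistics $\exp(\mu^2(\langle Y,e_i\rangle-\frac12))$ and $\langle Y,e_0\rangle$. Under $Q_i$ they are independent, with variances $e^{\mu^2}-1$ and at most $\sigma^2+\gamma k$. Passing to $P$ moves their means by $\gamma(e^{\mu^2}-1)$ and by at least $\gamma(1-k/n)$. Bessel's inequality for $dP/dQ_i-1$ in $L^2(Q_i)$ gives the claim. ∎

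## 7 Arbitrary Sampling Schemes

The phenomenon is not special to fixed batch sizes. In this section the patterns may have any joint law, which may even depend on the dataset. We measure their dependence by the *total correlation*, the KL divergence from their joint law to the product of its marginals.

A general scheme does not specify what happens when a record is removed. We therefore bound what the output reveals about a record's pattern.

**Theorem 14.** Suppose the sampler runs $R$ independent rounds of $m$ steps. Suppose the patterns in each round have total correlation at most $\tau$, where $2(\tau+1)\le n$. For every dataset, every adaptive choice of queries and every $\sigma>0$, there are randomized maps $\mathrm{Proc}_i$ such that
$$\frac1n\sum_{i=1}^n\mathrm{KL}\Big(\mathrm{Law}(\xi_i,Y)\ \Big\|\ \mathrm{Law}\big(\xi_i,\mathrm{Proc}_i(\xi_i+\sigma G)\big)\Big)\le4Rm^2\Big(\frac{2(\tau+1)}n\Big)^{1/(m+1)}.$$

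Any sampler can be viewed as one round with $m=T$. For fixed $T$, the error thus vanishes whenever $\tau=o(n)$.

Some such condition is needed. For $T=1$, pair up the records, give each pair its own basis vector, and sample each pair with one fair coin. Then $\tau=(n/2)\ln2$, and every record's bit is observed at noise $\sigma/2$.

The difficulty in the proof is adaptivity. A short description of the data can break the generalization guarantees of an approximately private mechanism chosen after it [RRST16], so a small entropy bound is not obviously enough. Our simulator uses the additive form of the output. It keeps a small set of patterns unspecified, and at each step it *forgets* a larger set before filling in the smaller one.

*Proof.* As in Theorem 11, the chain rule reduces the claim to one round with an arbitrary history. Put
$$\omega=\Big(\frac n{2(\tau+1)}\Big)^{1/(m+1)},\qquad N_t=\lfloor(\tau+1)\omega^{t+1}\rfloor\quad(0\le t\le m).$$
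Then $1\le N_t\le n/2$, $\ \tau/N_0\le2/\omega$ and $N_{t-1}/N_t\le2/\omega$.

Let $i$ be uniform and let $A_{-1}=\emptyset$. For $t=0,\dots,m$, let $A_t$ be a uniform subset of $[n]\setminus(A_{t-1}\cup\{i\})$ whose size is uniform on $\{0,\dots,N_t-1\}$. By symmetry, given $A_{t-1}$, the pair $(i,A_t)$ can also be drawn as follows:

> $(\ast)$ Order $[n]\setminus A_{t-1}$ uniformly. Take $i$ from a uniform position among the last $N_t$, and let $A_t$ consist of the records after it.

These choices are independent of the mechanism, and all information quantities below are computed with them fixed. Define
$$V_t=\big(Y_{\le t},\ (\xi_j)_{j\notin A_t\cup\{i\}}\big),\qquad Y_t'=Y_t-\sum_{j\in A_{t-1}}\xi_{j,t}\,x_{t,j},$$
$$W_t=\big(Y_{<t},\ Y_t',\ (\xi_j)_{j\notin A_{t-1}\cup A_t\cup\{i\}}\big),\qquad J_t=(\xi_j)_{j\in A_{t-1}}.$$

The simulator draws the sets $A_t$, and then draws $V_0$ from its marginal law. At step $t$, it does three things.

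1. It lifts its input to $\xi_{i,t}x_{t,i}+Z_t$ and uses $V_{t-1}$ to form $Y_t'$.
2. It forgets the patterns of $A_t$, which leaves $W_t$.
3. It draws $J_t$ from its true conditional law given $W_t$, and computes $V_t$ from $(W_t,J_t)$.

Given $(\xi_i,V_{t-1})$, the first two operations reproduce the true law of $W_t$. By data processing and the chain rule, the KL error for $(\xi_i,V_m)$ is at most
$$I(\xi_i;V_0)+\sum_{t=1}^mI(\xi_i;J_t\mid W_t).\tag{12}$$

We average (12) using $(\ast)$. For any order $j_1,j_2,\dots$ of $[n]$, the terms $I(\xi_{j_h};\xi_{j_1},\dots,\xi_{j_{h-1}})$ sum to the total correlation. So the first term of (12) has average at most $\tau/N_0$.

The variables $J_t$ and $Y_t'$ depend on our choices only through $A_{t-1}$. For any order of $[n]\setminus A_{t-1}$, the chain rule gives
$$\sum_hI\big(\xi_{j_h};J_t\ \big|\ Y_{<t},Y_t',\xi_{j_1},\dots,\xi_{j_{h-1}}\big)\le mN_{t-1}\ln2,$$
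because $J_t$ consists of at most $mN_{t-1}$ bits. So the $t$-th term of the sum in (12) has average at most $mN_{t-1}\ln2/N_t$.

The total is at most $(2+2m^2\ln2)/\omega\le4m^2/\omega$. Discarding everything except $(\xi_i,Y)$ can only decrease the divergence. ∎

As an application, consider the usual membership inference experiment. A uniformly random half of $n$ known candidates forms the training set. It is split into batches of a size dividing $n/2$ and used for a whole number of epochs. It is shuffled either once or before every epoch, and no records are dropped.

**Corollary 15.** In this experiment, fix $T$. Let $\delta_i^{\rm MI}$ be the two-sided privacy curve between the laws of $Y$ given that candidate $i$ is, or is not, in the training set. Let $\delta^*$ be the curve of Definition 4 for the pattern of a training record. For every $\varepsilon\ge0$, as $n\to\infty$,
$$\frac1n\sum_i\delta_i^{\rm MI}(\varepsilon)\le\delta^*(\varepsilon)+o(1),$$
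uniformly over datasets, adaptive queries, dimensions and noise levels.

*Proof.* The law of the patterns is the product of its marginals, conditioned on the training set and all batches having the correct sizes. These sizes are modes of one binomial law and of one multinomial law per shuffle. The event therefore has probability at least $(n+1)^{-(T+1)}$, so $\tau\le(T+1)\ln(n+1)$.

Apply Theorem 14 with $R=1$, and let $\kappa=o(1)$ be its bound. Membership has probability $1/2$. By Pinsker's inequality, each of the two conditional laws is within average total variation $\sqrt\kappa$ of its simulation. The average curve is thus at most $\delta^*(\varepsilon)+(1+e^\varepsilon)\sqrt\kappa$. ∎

## 8 Discussion

The worst-case gap between fixed-size and Poisson batches does not shrink with the batch size [LRKS24]. We have shown that the fraction of records it can affect does shrink, on every dataset, and we have determined the rate up to subpolynomial factors. The same holds for shuffling when enough records are left unused. For inference about a typical record's participation over a fixed number of steps, sublinear total correlation is already enough.

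The results have two main limits. The constants in Theorems 7 and 11 are exponential in $1/\sigma^2$. They establish rates, but they give no useful number at $\sigma=0.8$, the example of [LRKS24], for datasets of realistic size. Also, we do not know whether the exponent $1/(m+1)$ in Theorem 14 can be replaced by a constant.

We end with two recommendations. A claim of differential privacy should still use the accountant that matches the sampler, because the exceptional records exist and may be the ones that most need protection. An audit meant to detect a mismatch with large batches should target a few deliberately placed outliers. By Corollary 15, an audit that averages membership scores over all records will, for a fixed number of steps, eventually see nothing beyond the independent-sampling curve.

## References

[ABHD24] M. S. M. S. Annamalai, B. Balle, J. Hayes, E. De Cristofaro. To shuffle or not to shuffle: Auditing DP-SGD with shuffling. arXiv:2411.10614.

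[ACG+16] M. Abadi et al. Deep learning with differential privacy. CCS 2016.

[BEBP24] J. Birrell, R. Ebrahimi, R. Behnia, J. Pacheco. Differentially private stochastic gradient descent with fixed-size minibatches: Tighter RDP guarantees with or without replacement. arXiv:2408.10456.

[CGH+25] L. Chua et al. Balls-and-bins sampling for DP-SGD. AISTATS 2025.

[CGK+24] L. Chua et al. How private are DP-SGD implementations? ICML 2024.

[Che23] W.-K. Chen. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv:2311.08351.

[FMT26] V. Feldman, A. McMillan, K. Talwar. Counting on dummies: Privacy amplification with observable counts and truncated batches. arXiv:2610.42139.

[FS25] V. Feldman, M. Shenfeld. Privacy amplification by random allocation. 2025.

[FZ21] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. NeurIPS 2021.

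[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 1963.

[LRKS24] C. J. Lebeda, M. Regehr, G. Kamath, T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769.

[Mon08] A. Montanari. Estimating random variables from random sparse observations. European Trans. Telecommunications 19, 2008.

[MTZ19] I. Mironov, K. Talwar, L. Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530.

[PHK+23] N. Ponomareva et al. How to DP-fy ML: A practical guide to machine learning with differential privacy. J. Artif. Intell. Res. 77, 2023.

[Rio09] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab. 22, 2009.

[RRST16] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS 2016.

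[RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[TJM+24] A. Thudi, H. Jia, C. Meehan, I. Shumailov, N. Papernot. Gradients look alike: Sensitivity is often overestimated in DP-SGD. USENIX Security 2024.

[Wan19] Y.-X. Wang. Per-instance differential privacy. J. Privacy and Confidentiality 9, 2019.

[YKK+23] D. Yu et al. Individual privacy accounting for differentially private stochastic gradient descent. TMLR 2023.

[ZDW22] Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS 2022.
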